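# A fixed robust constant permits global search with exp(n^{o(1)}) evaluations for functions without plateaus

Claude

*Autonomous unpublished manuscript*

**Abstract** A function has global robust constant $r$ if each of its level sets fills at least a fraction $r$ of its convex hull. We show that this condition removes almost all of the dimension dependence from the exponent of the cost of global search. Fix $r>0$ and $\varepsilon>0$, and let $n$ be large. Let $f$ be a measurable function without plateaus on a known convex body in $\mathbb R^n$, with global robust constant $r$. Then $k^6\exp(n^\varepsilon)$ evaluations suffice to find, with probability $0.9$, a point among the best $2^{-k}$ fraction of the domain. No smoothness, connectedness or bound on the number of local minima is needed. Only evaluations are counted, and the remaining computation is not bounded. The main tool is a reversible Markov chain that crosses the gaps of an arbitrary subset of constant relative volume in an unknown, polynomially rounded convex body. A family of test functions shows that the bound fails for polynomially small $r$.

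**Keywords** Global optimization · Robust constant · Random global search · Pure adaptive search · Evaluation complexity

## 1 Introduction

Let $D\subset\mathbb R^n$ be a known convex body, and let $f:D\to\mathbb R$ be a Borel function that is available only through its values. We study the problem

$$c^*=\inf_{x\in D}f(x). \tag{1.1}$$

The level sets are $H_c=\{x\in D:f(x)<c\}$. We assume that $f$ has *no plateaus*, that is, $\mathrm{vol}\{f=c\}=0$ for every $c$. Otherwise $f$ could be constant outside a tiny hidden ball. The cost of a method is its number of evaluations. Computing with, and sampling from, explicitly given distributions is free.

Pure random search [4] needs about $2^k$ evaluations to find a point $x$ with

$$\mathrm{vol}\,H_{f(x)}\le 2^{-k}\,\mathrm{vol}\,D. \tag{1.2}$$

For Lipschitz $f$, shrinking $D$ towards a minimizer shows that (1.2) implies $f(x)-c^*\le \mathrm{Lip}(f)\,\mathrm{diam}(D)\,2^{-k/n}$. The relevant values of $k$ are therefore multiples of $n$. Pure adaptive search (PAS), analyzed by Zabinsky and Smith [25], reaches (1.2) in $O(k)$ iterations, but each iteration needs a uniform point of the current level set. The integral level-set method [26] meets the same obstacle.

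For convex level sets, random walks remove this obstacle; see Reaume, Romeijn and Smith [23] and Bertsimas and Vempala [2]. Polynomial bounds are also known for star-convex functions [16] and for small uniform perturbations of convex functions [1,19]. Chandrasekaran, Dadush and Vempala [7] sample star-shaped bodies with a large kernel. Recently Vempala and Wibisono [24] sampled, from a warm start, any body with a Poincaré inequality and controlled volume growth. None of these results covers general level sets whose components are separated by wide gaps.

Peng, Wu and Zhu [22] proposed a parameter that does allow such gaps. A function has *global robust constant* $r>0$ if

$$\mathrm{vol}\,H_c\ \ge\ r\,\mathrm{vol}(\mathrm{clco}\,H_c)\qquad\text{for all }c, \tag{1.3}$$

where clco is the closed convex hull. Their convergence analysis of a modified PAS method assumes that the sampling densities keep a fixed mass on $\mathrm{clco}\,H_c$. Their experiments, in dimension one, suggest that $r$ governs the cost. This leaves the question of whether (1.3) alone lets any method avoid the exponential cost of pure random search in high dimension.

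We answer this question affirmatively. For fixed $r,\varepsilon>0$ and large $n$, Theorem 4.1 attains (1.2) with $k^6\exp(n^\varepsilon)$ evaluations for every $f$ without plateaus that satisfies (1.3). In particular, no lower bound of the form $\exp(n^\alpha)$ with $\alpha>0$ holds for fixed $r$ and polynomial $k$. We know of no published subexponential bound for this class. We do not obtain a polynomial bound.

The idea is as follows. After Gaussian smoothing, any two large parts of a convex body are joined by segments along which the logarithm of the smoothed indicator is nearly affine. Such a segment crosses a gap, but guessing its direction costs $\exp(\Omega(n))$. We show that samples from one side of the gap determine a short list of directions. One of them serves as well as the true direction, although it need not be close to it. This reduces the smoothing scale by a small power of $n$, so a bounded number of repetitions suffices.

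Several ingredients come from earlier work:

- the localization lemma [13,20] and Eldan's stochastic localization [9];
- the notion of low gradient complexity [8,10] and the energy increment argument [11];
- replicable selection by a random threshold and a random order [5];
- the auxiliary Gaussian variable of the proximal sampler [17], and simulated tempering [21].

Section 2 introduces Gaussian tubes and proves three lemmas. Section 3 constructs the Markov chain. Section 4 applies it to (1.1) and gives a lower bound, and Sect. 5 concludes.

## 2 Robust constant and Gaussian tubes

**Example 2.1** Delete from $[-1,1]^n$ the slabs $|x_i|\le1/m$ for $i=1,\dots,m$, where $2\le m\le n$. The rest has $2^m$ components and fills at least a quarter of its hull. If instead we delete the concentric cube of half-side $1-1/n$, more than half of the volume remains. So (1.3) provides neither connectedness nor points near the center.

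Throughout Sects. 2 and 3, $L\ge128$ is a fixed integer, $n$ is large, and

$$R=n^{8/L},\qquad \rho=R^2,\qquad M=\exp(\rho^{90}).$$

A *resolution* is one of the numbers $\sigma=1,R^{-1},\dots,R^{-L}=n^{-8}$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $L$ and on a fixed number $\delta\in(0,1)$. We write $\mathbb B$ for the unit ball and $\gamma_\sigma$ for the density of $N(0,\sigma^2\mathrm{Id})$.

Until Theorem 3.1, $K\subset\mathbb B$ is an unknown convex body, and $H$ is a union of grid cubes of side $n^{-8}$ such that

$$H+n^{-7}\mathbb B\subset K. \tag{2.1}$$

We identify $H$ with the set of its cubes, of which there are at most $e^{n^2}$. Subsets of $H$ are sets of cubes. A *query* asks whether a given cube belongs to $H$.

**Definition 2.1** The function $F_\sigma=-\log(1_K*\gamma_\sigma)$ is convex by Prékopa's theorem (see [3]). A *minorant* is an affine function $\ell\le F_\sigma$, and we write $p=\nabla\ell$. Given $\ell$, define the *slices* and *tubes*

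$$m_y(dx)=e^{\ell(y)}\gamma_\sigma(x-y)1_K(x)\,dx,\qquad m_{a,u}=\int_0^1m_{a+su}\,ds.$$

All these measures have mass at most one.

**Lemma 2.1** *(i) If $|a+su-a'-su'|\le h\sigma$ for all $s\in[0,1]$, then*

$$m_{a',u'}(\phi)^2\le e^{h^2}m_{a,u}(\phi)\qquad\text{for every function }0\le\phi\le1. \tag{2.2}$$

*(ii) If $m_{a,u}(H)\ge\delta$, then $|p|=O(n^7)$ and $|u|=O(1)$.*

*Proof* The densities satisfy $m_{y+w}^2/m_y=e^{|w|^2/\sigma^2}m_{y+2w}$. The Cauchy–Schwarz inequality gives (i).

In (ii), the values $s$ for which $y=a+su$ has $m_y(H)\ge\delta/2$ form a set of measure at least $\delta/2$. For such $y$ and $|z|\le n^{-7}$, (2.1) gives

$$1\ge m_{y+z}(H+z)=e^{\langle p,z\rangle}m_y(H).$$

This bounds $p$. For a unit vector $\theta$,

$$1\ge m_{y+\sigma\theta}(H)=\int_H\exp\big(\langle\theta,x-y+\sigma^2p\rangle/\sigma-\tfrac12\big)\,dm_y .$$

Since $|x|\le1$, it follows that $|y-\sigma^2p|=O(1)$. Applying this to two values of $s$ at least $\delta/2$ apart bounds $u$. ∎

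**Definition 2.2** A *frame* is a triple $(c,v,\beta)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$. Its *weight* is

$$g(x)=\int_0^1e^{\beta t}\gamma_\sigma(x-c-tv)\,dt.$$

A minorant *fits* the frame if $|\langle p,v\rangle-\beta|\le1$. The *reference measure* is then $\pi=e^{\ell(c)}g1_K\,dx$, and $m_{c,v}/3\le\pi\le3m_{c,v}$.

A procedure that knows the frame knows $\pi$ on the cubes of $H$, up to a common factor. To *guess a slope* means to draw a uniform integer $\beta\in[-n^9,n^9]$. If $|p|=O(n^7)$ and $|v|\le n$, the guess fits with probability $n^{-O(1)}$.

For a Markov kernel $P$ on $H$, the *flow* from $S$ to $S'$ is

$$P_\pi(S,S')=\sum_{x\in S}\pi(x)P(x,S').$$

Let $P'$ be reversible for $\pi'$, and put $h=\pi/\pi'$. The *Metropolis correction* of $P'$ to $\pi$ accepts a move from $x$ to $x'$ with probability $\min\{1,h(x')/h(x)\}$. The resulting kernel $P$ is reversible for $\pi$, and

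$$\pi(x)P(x,x')\ge\min\{h(x),h(x')\}\,\pi'(x)P'(x,x'). \tag{2.3}$$

The next lemma turns flow between large sets into accurate sampling from one fixed measure.

**Lemma 2.2** *Let $\pi>0$ and $\lambda$ be measures on $H$ with $\pi(H)\le3$, $\lambda(H)\ge3\delta$, and $\lambda(A)^2\le M\pi(A)$ for all $A$. Let $P$ be reversible for $\pi$, and let $\eta,\zeta\in(0,1)$. Suppose that $P_\pi(S,H\setminus S)\ge\eta$ whenever $\lambda(S),\lambda(H\setminus S)\ge\delta$. Put*

$$U=\frac1T\sum_{t<T}\Big(\frac{\mathrm{Id}+P}2\Big)^t.$$

*For a suitable $T=(M/(\eta\zeta))^{O(1)}$, depending only on $n,L,\delta,\eta,\zeta$, there are $G\subset H$ and a function $1_G\le\phi\le1$ on $H$ such that*

$$\lambda(H\setminus G)\le2\delta,\qquad \|U(x,\cdot)-\phi\pi/\pi(\phi)\|_{TV}\le\zeta\quad\text{for all }x\in G.$$

*Proof* First delete the cubes of $\pi$-mass below $e^{-n^2}\min\{\eta/4,\delta^2/(2M)\}$. Their total $\lambda$-mass is below $\delta$. Then, as long as the remaining set splits into parts $A,A'$ with flow below $\frac\eta6\min\{\pi(A),\pi(A')\}$, delete the part of smaller $\lambda$-mass.

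The flow between deleted and remaining cubes always stays below $\eta$. If the deleted $\lambda$-mass ever reached $\delta$, then at the first such moment the remaining mass would be at least $(\lambda(H)-\delta)/2\ge\delta$. This contradicts the hypothesis. So the final set $H'$ has $\lambda(H\setminus H')<\delta$ and $\pi(H')\ge\delta^2/M$.

Put $\theta=\zeta\delta^2/(40M)$. The lazy chain, watched only on $H'$, is reversible and has conductance at least $\eta/12$. By Cheeger's inequality [18], after $k=(M/(\eta\zeta))^{O(1)}$ steps it is within $\theta$ of $\pi(\cdot\,|H')$, from any start. Let $\tau$ be the time of the $k$-th return to $H'$. Kac's formula gives $\sum_{x\in H'}\pi(x)E_x\tau\le3k$. Set

$$T=\lceil k/\theta^2\rceil,\qquad G=\{x\in H':E_x\tau\le\theta T\}.$$

Then $\pi(H'\setminus G)\le3\theta$, so $\lambda(H'\setminus G)\le\delta$.

Let $\nu=\pi(\cdot\,|H')U$. Shifting the time average by $\tau$ shows that $\|U(x,\cdot)-\nu\|_{TV}\le2\theta$ for $x\in G$. For any $y\in H$, discarding the first $k$ visits to $H'$ shows that $U(y,H')\le\nu(H')+2\theta$. By reversibility,

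$$\frac{\nu(y)}{\pi(y)}=\frac{U(y,H')}{\pi(H')}\le\varkappa+\frac{2\theta}{\pi(H')},\qquad\text{where }\varkappa=\frac{\nu(H')}{\pi(H')}.$$

Here $\varkappa>0$ is the $\pi$-average of $\nu/\pi$ over $H'$. Define $\phi=1$ on $H'$ and $\phi=\min\{1,\nu/(\varkappa\pi)\}$ elsewhere. Then $\|\nu-\varkappa\phi\pi\|_1\le18\theta/\pi(H')$, and normalizing finishes the proof. ∎

A probability measure is *strongly log-concave* if its density is $e^{-|x|^2/2}$ times a log-concave function. For a measure $\nu$, let $\nu_y$ be the probability measure proportional to $e^{\langle y,x\rangle}\nu(dx)$. The next lemma says that the mean of $\nu_y$ is nearly affine in $y$, when tested against vectors almost orthogonal to a small set.

**Lemma 2.3** *Let $\Delta\ge\log n$. Let $\mu$ be strongly log-concave on $\mathbb R^n$, with mean $\bar x$ and covariance $\Sigma$. Let $\nu\le\mu$ have mass at least $e^{-\Delta}$, and let $\bar x(y)$ be the mean of $\nu_y$. There is a set $\mathcal V$ of at most $\exp(\Delta^{18})$ unit vectors such that*

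$$|\langle\bar x(y)-\bar x-\Sigma y,\,w\rangle|=O(1/\Delta)$$

*whenever $|y|,|w|\le\sqrt\Delta$ and $|\langle w,\theta\rangle|\le2\Delta^{-4}$ for all $\theta\in\mathcal V$.*

*Proof* We begin with moment bounds. Let $\mu'$ be strongly log-concave, and let $\lambda$ be a probability measure with $\|d\lambda/d\mu'\|_{L^2(\mu')}\le e^{4\Delta}$. A polynomial $q$ of degree $j\le2$ satisfies $\|q\|_{L^s(\mu')}\le(Cs)^j\|q\|_{L^2(\mu')}$ for $s\ge2$, with $C$ absolute [6]. By Cauchy–Schwarz,

$$\|q\|_{L^2(\lambda)}\le\|q\|_{L^\Delta(\lambda)}\le e^4\|q\|_{L^{2\Delta}(\mu')}=O(\Delta^j)\|q\|_{L^2(\mu')}.$$

The measure $\mu'$ has Poincaré constant at most one [3]. Center it at its mean. Then linear forms of unit norm, and quadratic forms of unit Hilbert–Schmidt norm, have variance at most 4. Hence the means of $\lambda$ and $\mu'$ differ by $O(\Delta)$.

Let $\tilde X$ be a sample of $\lambda$ minus its mean. For symmetric $A$ with $\|A\|_{HS}=1$, recentering shows that $\langle\tilde X,A\tilde X\rangle-\mathrm{tr}(A\,\mathrm{Cov}\,\mu')$ has $L^2$ norm $O(\Delta^2)$. Therefore, for unit $\theta$,

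$$\|\mathrm{Cov}\,\lambda-\mathrm{Cov}\,\mu'\|_{HS}=O(\Delta^2),\qquad\|E\langle\tilde X,\theta\rangle\tilde X\tilde X^{T}\|_{HS}=O(\Delta^3). \tag{2.4}$$

Write $\nu=\phi\mu$, and let $|y|\le\sqrt\Delta$. The logarithmic Laplace transform of $\mu$ has Hessian at most Id. So each of $\mu,\mu_y$ has a density with second moment at most $e^\Delta$ with respect to the other. It follows that

$$\mu_y(\phi)\ge e^{-3\Delta},\qquad \|d\nu_y/d\mu\|_{L^2(\mu)}^2\le e^{7\Delta}.$$

In particular, (2.4) applies to the pair $\nu_y,\mu$.

We now cover the matrices $\mathrm{Cov}\,\nu_y$. Let $X\sim\nu_y$ and $Y_t=y+tX+W_t$, where $W$ is an independent Brownian motion. The conditional law of $X$ given the observations up to time $t$ is proportional to $e^{\langle Y_t,x\rangle-t|x|^2/2}\nu(dx)$. Its covariance $A_t$ is a function of $Y_t$, and this function does not depend on $y$. By the equations of stochastic localization [9,14],

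$$dA_t=\sum_j\Theta_{j,t}\,dB_{j,t}-A_t^2\,dt.$$

Here $B$ is a Brownian motion, and $\Theta_{j,t}=E\tilde X_j\tilde X\tilde X^T$ is computed under the conditional law.

Let $\mu^t$ be the probability measure proportional to $e^{\langle Y_t,x\rangle-t|x|^2/2}\mu(dx)$. Up to a constant, $1/\mu^t(\phi)$ is the likelihood ratio of the observations under $\mu_y$ and under $\nu_y$. It is thus a positive martingale, and it stays below $e^{4\Delta}$ with probability at least $1-e^{-\Delta}$. While it does, (2.4) gives $\|A_t\|=O(\Delta^2)$ and $\|\sum_j\Theta_{j,t}^2\|=O(\Delta^6)$.

Let $Z_t$ be the martingale part of $A_t$, stopped when $1/\mu^t(\phi)$ reaches $e^{4\Delta}$. Itô's formula and the inequality $\partial_h^2\,\mathrm{tr}\,e^{Z+h\Theta}|_{h=0}\le\mathrm{tr}(e^Z\Theta^2)$ give $E\,\mathrm{tr}\,e^{sZ_t}\le n\exp(O(s^2\Delta^6t))$ for all real $s$. So $\|Z_t\|=O(\Delta^3\sqrt{t\log n})$ with probability $0.9$. For $t=\Delta^{-16}$ we conclude that

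$$\Pr\{\|A_t-\mathrm{Cov}\,\nu_y\|\le\Delta^{-4}\}\ge1/2. \tag{2.5}$$

Next we use the Gaussian shift argument from the proof of the dual Sudakov inequality [15]. Compare the law of $Y_t$ with the fixed law of $tX'+W_t$, where $X'\sim\mu$. The density has second moment at most $\exp(7\Delta+\Delta^{17})$. So the event in (2.5) has probability at least $\exp(-2\Delta^{17})$ under the fixed law. Matrices $\mathrm{Cov}\,\nu_y$ that are more than $2\Delta^{-4}$ apart give disjoint events. Hence these matrices have a $2\Delta^{-4}$-net in operator norm, chosen among them, of size at most $\exp(2\Delta^{17})$.

Let $\mathcal V$ consist of the direction of $\bar x(0)-\bar x$ and an orthonormal eigenbasis of $A-\Sigma$ for each $A$ in the net. For $w$ as in the statement, (2.4) gives $|(\mathrm{Cov}\,\nu_y-\Sigma)w|=O(\Delta^{-2})$ throughout the ball. Also $|\langle\bar x(0)-\bar x,w\rangle|=O(\Delta^{-3})$. The derivative of $\bar x(y)$ is $\mathrm{Cov}\,\nu_y$, so integration from $0$ to $y$ finishes the proof. ∎

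## 3 Crossing the gaps of a level set

We construct two procedures together. The *mover* is reversible and joins two large parts of a tube. The *scout* need not be reversible, but it reaches a single slice.

**Definition 3.1** A resolution $\sigma$ has *property A* if the following holds for every fixed $\delta$ and all large $n$. For each frame $(c,v,\beta)$ there are two randomized procedures, which do not depend on $K$ and use $M^{O(\rho)}$ queries. They define kernels $P$ (the mover) and $Q$ (the scout) on $H$, and $P$ is reversible for the weight of the frame. For every fitting minorant, every $(a,u)$ with

$$|a-c|\le\rho^2\sigma,\qquad u=v, \tag{3.1}$$

and all $S,S'\subset H$ with $m_{a,u}(S)\ge\delta$:

(a) $P_\pi(S,S')\ge M^{-O(1)}$ if $m_{a,u}(S')\ge\delta$;

(b) $Q_\pi(S,S')\ge M^{-O(1)}$ if $m_{a+s^*u}(S')\ge\delta$ for some $s^*\in[0,1]$.

*Property B* is the same statement with (3.1) replaced by $|a-c|\le\rho\sigma$ and $|u-v|\le\rho\sigma$.

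The procedures never know $\ell,a,u,S$ or $S'$. Property A supplies the exact direction of the tube, while property B supplies only an approximation.

**Lemma 3.1** *The resolution $\sigma=n^{-8}$ has property A.*

*Proof* Both procedures draw a point with density proportional to $g$, and move to its cube if that cube is in $H$. This kernel is reversible, and its flow is at least $\pi(S)\pi(S')/(e^{\ell(c)}\int g)$. By (2.2), $\pi(S),\pi(S')\ge e^{-O(\rho^4)}$. In case (b), apply (2.2) to the slices $m_{c+tv}$ with $|t-s^*|\le n^{-9}$.

It remains to bound $\ell$ from above on $[c,c+v]$. By (2.1), $\ell\le F_\sigma\le1$ on $H$. By Lemma 2.1, $\sigma|p|=O(1/n)$. On $H$, the density of $m_y$ is

$$e^{\ell(x)+\sigma^2|p|^2/2}\,\gamma_\sigma(x-y+\sigma^2p)\le e^2\gamma_\sigma(x-y+\sigma^2p).$$

So if $m_y(H)\ge\delta/2$, then $y$ lies within $3\sigma\sqrt n$ of $H$, and $\log(\delta/2)\le\ell(y)\le2$. This holds at two points of $[a,a+v]$ whose parameters differ by at least $\delta/2$. Hence $\ell=O(1)$ on that segment. The same holds on $[c,c+v]$, because $|p|\rho^2\sigma\le1$. ∎

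**Lemma 3.2** *If $\sigma/R$ has property B, then $\sigma$ has property A.*

*Proof* Measure lengths in units of $\sigma$. Put $\Phi=F_{1/R}$ and $\gamma'=\gamma_{\sqrt{1-R^{-2}}}$. Let $\mu^y$ be the probability measure proportional to $\gamma_{1/R}(x-y)1_K\,dx$. Let $g_z$ be the weight of the frame $(z,v,\beta)$ at resolution $1/R$, and let $\pi_z$ be the probability measure proportional to $g_z1_K$. Since $g=\int\gamma'(z-c)g_z\,dz$, we can write $\pi=\int\pi_z\,\alpha(dz)$.

*The procedures.* From a cube $x$, draw $z$ with density proportional to $\gamma'(z-c)\int_xg_z$. Draw $t_0,t_1$ uniformly from $n^{-10}\mathbb Z\cap[0,1]$, and guess a slope $\beta'$. Form the frame

$$(z+t_0v,\ (t_1-t_0)v,\ \beta') \tag{3.2}$$

at resolution $1/R$. The new scout runs the scout of (3.2). The new mover runs the mover of (3.2), with the Metropolis correction to $\pi_z$. It is reversible for $\pi$. In both cases, the flow is the $\alpha$-integral of the flows under $\pi_z$.

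*Typical points.* On $[0,1]\times\mathbb R^n$, consider the log-concave function

$$q_a(t,z)=e^{\ell(a+tv)-\Phi(z+tv)}\gamma'(z-a).$$

Then $m_{a+tv}=\int q_a(t,z)\mu^{z+tv}\,dz$, so $\int q_a(t,z)\,dz\le1$. Call $(t,z)$ *typical* if

$$\frac\delta{16}<t<1-\frac\delta{16}\qquad\text{and}\qquad q_a(t,z)>\frac\delta8\int_0^1q_a(t',z)\,dt'.$$

The logarithm of $e^{\beta t}\gamma_{1/R}(x-z-tv)$ has second derivative $-R^2|v|^2\ge-n^{O(1)}$ in $t$. For typical $(t,z)$ this gives $g_z(x)\ge n^{-O(1)}e^{\beta t}\gamma_{1/R}(x-z-tv)$. Typicality also gives $\int_Kg_z=O(e^{\beta t-\Phi(z+tv)})$. Hence $\mu^{z+tv}\le n^{O(1)}\pi_z$.

The function $z\mapsto\int_Kg_z$ is log-concave. The proof of (2.2) therefore yields $\pi_z(A)^2\le e^{R^2|z-z'|^2}\pi_{z'}(A)$. Together, for typical $(t,z)$,

$$\mu^{z+tv}(A)^2\le n^{O(1)}e^{R^2|z-z'|^2}\pi_{z'}(A). \tag{3.3}$$

Let $S_1$ be the open set of typical points with $\mu^{z+tv}(S)>\delta/8$. In case (b), require also that $|t-s^*|>\delta/16$. Then $q_a(S_1)\ge\delta/2$.

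In case (a), define $S_2$ from $S'$ in the same way, and put $\eta=1$. In case (b), choose an open interval in $(0,1)$ with endpoint $s^*$ and length $\eta<\delta/32$, on which $m_{a+tv}(S')\ge3\delta/4$. Let $S_2$ consist of the points with $t$ in this interval and $\mu^{z+tv}(S')>\delta/8$. In both cases $q_a(S_2)\ge\eta\delta/2$.

*Good segments.* For a large constant $C$, call a segment $(t(s),z(s))$, $0\le s\le1$, *good* if:

- $|z(1)-z(0)|\le C$;
- $\Phi-\ell'\le C$ along $y(s)=z(s)+t(s)v$, for some minorant $\ell'$ of $\Phi$;
- at least a fraction $1/C$ of the segment lies in $S_1$;
- at least a fraction $1/C$ lies in $S_2$ in case (a), and at least one point does in case (b).

We claim that every open $S_1'\subset S_1$ with $q_a(S_1')\ge\delta/4$ meets a good segment. The localization lemma [13,20] states the following. If two lower semicontinuous integrable functions on $\mathbb R^{n+1}$ have positive integrals, then both have positive integrals on some segment, against the $n$-th power of a nonnegative affine function.

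Apply it to $q_a(1_{S_1'}-\delta/8)$ and $q_a(1_{S_2}-\eta\delta/4)$, extended by zero. We obtain a log-concave probability density $h$ on a segment, proportional to $q_a$ times such a power. It gives mass more than $\delta/8$ to $S_1'$ and more than $\eta\delta/4$ to $S_2$. If the segment is a point, it is already good. Otherwise let $h$ attain its maximum $h_*$ at $t_*$. Log-concavity gives

$$h(t)\le h_*e^{1-h_*|t-t_*|}. \tag{3.4}$$

In case (b), we may use the coordinate $t$ as the parameter. Some point of $S_2$ then has $h\ge\delta/4$, and a mass $\delta/8$ lies at distance at least $\delta/32$ from that point. So (3.4) forces $h_*=O(1)$.

In both cases, restrict to the interval $\{h\ge\theta h_*\}$ for a small constant $\theta$. By (3.4), its length is $O(1/h_*)$, and it omits mass at most $\delta/16$. This gives the last two conditions.

On this interval, $-\log h$ has oscillation $O(1)$. It is the sum of $\Phi(y(s))$, of $|z(s)-a|^2/(2-2R^{-2})$, and of a convex function. Subtract from each term its tangent at the midpoint. The three remainders are nonnegative and have sum $O(1)$. This gives the first two conditions, and the claim follows.

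*The flow.* Let $\mathcal Z$ be the closure of the set of $z$-coordinates of points on good segments. By the claim, $q_a([0,1]\times\mathcal Z)\ge\delta/4$. We have $q_a^2/q_c\le e^{2|a-c|^2}q_{2a-c}$, and $\alpha$ is at least a third of the $z$-marginal of $q_c$. Hence $\alpha(\mathcal Z)\ge e^{-O(\rho^4)}$.

Fix $z\in\mathcal Z$, and a good segment with $|z(s)-z|\le C+1$ for all $s$. Let $m'$ be its tube, from $y(0)$ to $y(1)$, with minorant $\ell'$. With probability $n^{-O(1)}$, the frame (3.2) is fitted by $\ell'$ and matches the starting point and direction of $m'$ within $O(1)\le\rho/R$.

Let $\pi'$ be its reference measure, and let $E=\{x\in H:\pi_z(x)<\pi'(x)/M\}$. Then $\pi_z(E)\le3/M$. By (3.3), $\mu^{y(s)}(E)=o(1)$ at all typical points of the segment. Thus $m'(S\setminus E)=\Omega(1)$. In case (a), also $m'(S'\setminus E)=\Omega(1)$. In case (b), one slice of $m'$ gives $S'$ mass $\Omega(1)$. Property B and (2.3) now give flow $M^{-O(1)}$ under $\pi_z$. Integrating over $\mathcal Z$ completes the proof. ∎

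We next derive property B from property A at the same resolution. Assume property A, and again measure lengths in units of $\sigma$. Fix a frame $(c,v,\beta)$, a fitting minorant, and $(a,u)$ with $|a-c|,|u-v|\le\rho$. Put $\lambda=m_{a,u}$, and assume $\lambda(H)\ge\delta$.

Let $\delta_0=\delta/10$, $N=\lceil\rho\rceil$ and $s_i=i/N$. The *cells* are the intervals $[s_i,s_{i+1}]$ for $0\le i<N$. Put $\lambda_i=m_{a+s_iu,\,u/N}$, so that $\lambda$ is the average of the $\lambda_i$. Cell $i$ is *dense* if $\lambda_i(H)\ge\delta_0/4$. Its frame is $(c+s_iv,v/N,\beta/N)$, with reference measure $\pi_i\le3N\pi$.

By (2.2) and property A, the mover of a dense cell satisfies the hypotheses of Lemma 2.2 for $\lambda_i$, with threshold $\delta_0/16$. Take $\zeta=M^{-\rho}$. We obtain kernels $U_i$, defined for all cells. For dense cells we also obtain $G_i$, $\phi_i$ and $\nu_i=\phi_i\pi_i/\pi_i(\phi_i)$, with

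$$\lambda_i(H\setminus G_i)\le\frac{\delta_0}8,\qquad\lambda_i(G_i)\ge\frac{\delta_0}8,\qquad\pi_i(G_i)\ge e^{-O(\rho^2)}.$$

A cube of $G_i$ is called a *seed* for cell $i$. From any seed, $U_i$ samples $\nu_i$ up to error $\zeta$. If the segment of a tube $m'$ stays within $O(\rho)$ of that of $\lambda_i$, then (2.2) gives

$$m'(\phi_i1_A)^2\le e^{O(\rho^2)}\nu_i(A). \tag{3.5}$$

Draw a cube $x\sim\nu_i$. Then draw $(t,\xi)$ with density proportional to $e^{\beta t}\gamma_1(\xi)$ on the set where $t\in[s_i,s_{i+1}]$ and $c+tv+\xi\in x$. Define

$$\Lambda_i(y)=\log Ee^{\langle y,\xi\rangle}-|y|^2/2.$$

Directly from the definitions,

$$\big|\log m_{c+s_iv+y,\,v/N}(\phi_i)-\log\pi_i(\phi_i)-\langle p,y\rangle-\Lambda_i(y)\big|\le1. \tag{3.6}$$

**Definition 3.2** Let $I$ be a nonempty set of dense cells. A *list* is a nonempty set of at most $\sqrt M$ points of $n^{-2}\mathbb Z^n\cap3\rho\mathbb B$. For $b,d\in\rho\mathbb B$, the *error* of a list member $\bar d$ is

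$$\inf_{q,(k_i)}\ \sup_{i\in I,\ 0\le\tau\le1}\big|\Lambda_i\big(b+s_i\bar d+\tau(d-\bar d)\big)-k_i-q(\tau)\big|,$$

where the $k_i$ are constants and $q$ is a polynomial of degree at most two. The *defect* of a list is the supremum over $b,d$ of the least error of its members.

It is essential that the polynomial $q$ be the same for all cells.

**Lemma 3.3** *There is a procedure that takes $I$, a seed for each $i\in I$, and an independent random input $\omega$, and returns a list after $M^{O(\rho)}$ queries. With probability at least $1/2$, $\omega$ is* favorable *in the following sense. There is a list $\mathcal E_\omega$ of defect at most $4$ which the procedure returns with probability at least $1/2$, whichever seeds are supplied.*

*Proof* We first show that some list has defect at most $1$. Let $\mu$ be the law of $\xi$ under the density proportional to $e^{\beta t}\gamma_1(\xi)1_K(c+tv+\xi)$ on $[0,1]\times\mathbb R^n$. It is strongly log-concave by Prékopa's theorem. The law of $\xi$ for any dense cell is at most $e^{O(\rho^2)}\mu$. Apply Lemma 2.3 with $\Delta=\rho^3$ to each $i\in I$, and let $\mathcal V$ be the union of the resulting sets. The mean $\bar x$ and the covariance $\Sigma\preceq\mathrm{Id}$ are common to all cells.

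Given $d$, start from $\bar d=0$. Consider the vectors of $\mathcal V$ together with the unit vector along $(\mathrm{Id}-\Sigma)\bar d$, when it is defined. As long as one of them, say $\theta$, has $|\langle d-\bar d,\theta\rangle|>\Delta^{-4}$, add $\pm\Delta^{-4}\theta$ to $\bar d$, with the sign of this inner product.

Each step decreases $|d-\bar d|^2$ by at least $\Delta^{-8}$. So there are at most $\rho^2\Delta^8$ steps, and at most $\exp(\Delta^{27})\le\sqrt M$ possible results as $d$ varies. Round the results to the grid, which moves them by at most $n^{-3/2}\le\Delta^{-4}$. They form a list.

For the member obtained from $d$, the vector $w=d-\bar d$ satisfies the condition of Lemma 2.3, and $\langle(\mathrm{Id}-\Sigma)\bar d,w\rangle=o(1)$. Hence

$$\frac{d}{d\tau}\Lambda_i(b+s_i\bar d+\tau w)=\langle\bar x-(\mathrm{Id}-\Sigma)(b+\tau w),\,w\rangle+o(1).$$

The main term is affine in $\tau$ and does not depend on $i$. So the defect is at most $1$.

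Next we estimate $\Lambda_i$ on $8\rho\mathbb B$. By (3.6) and (2.2), the second moment of $e^{\langle y,\xi\rangle}$ is at most $e^{O(\rho^2)}$ times its squared mean. The proof of Lemma 2.1(ii) shows that $|\xi|\le n^{O(1)}$, so $\Lambda_i$ is $n^{O(1)}$-Lipschitz on this ball. At each point of an $M^{-3}$-net, take the median of $\lceil M\rceil$ means, each of $\lceil M^5\rceil$ samples. The same samples serve all points of the net, which has at most $e^{\sqrt M}$ elements. The total number of samples is $o(1/\zeta)$. By the inequalities of Chebyshev and Hoeffding, with probability $1-o(1)$ we know every $\Lambda_i$ uniformly within $M^{-2}$. We then know the defect of every list within $M^{-2}$.

Let $\omega$ consist of a uniform ordering of all lists and a uniform threshold $\vartheta\in[2,3]$. Return the first list whose estimated defect is at most $\vartheta$, or $\{0\}$ if there is none. Let $\mathcal N(s)$ count the lists of true defect at most $s$. Then $1\le\mathcal N(s)\le e^M$ for $s\ge1$.

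Let $\mathcal E_\omega$ be the first list of defect at most $\vartheta+M^{-2}$. The probability that its defect exceeds $\vartheta-M^{-2}$ is at most

$$E\log\frac{\mathcal N(\vartheta+M^{-2})}{\mathcal N(\vartheta-M^{-2})}\le\frac2M .$$

Outside this event, every accurate estimate returns $\mathcal E_\omega$. ∎

The next lemma is the central step. It shows that a direction from the list can replace the unknown direction $u$.

**Lemma 3.4** *Let $J$ be an interval made of cells, and let $I$ be a set of $\Omega(N|J|)$ dense cells in $J$. Let $\bar d$ have error at most $4$ for $b=a-c$ and $d=u-v$. Put $\bar u=v+\bar d$ and $w=u-\bar u$. Then*

$$m_{a+\tau w+s_i\bar u,\ \bar u/N}(\phi_i)=\Omega(1)\qquad\text{for all }i\in I,\ \tau\in J.$$

*Proof* By (2.2), we may replace the direction $\bar u/N$ by $v/N$. Put

$$\psi_i(\tau)=\log m_{a+\tau w+s_i\bar u,\,v/N}(\phi_i).$$

Tubes have mass at most one, so $\psi_i\le0$. At $\tau=s_i$ the tube starts at $a+s_iu$. Since $\lambda_i(G_i)\ge\delta_0/8$, (2.2) gives $\psi_i(s_i)\ge-O(1)$.

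If $|I|\le2$, then $|J||w|=O(1)$, and (2.2) gives the result. Suppose $|I|\ge3$. By (3.6), $\psi_i=k_i+q+O(1)$ on $[0,1]$, for constants $k_i$ and one quadratic $q$. Therefore $\max_Jq-q(s_i)=O(1)$ for every $i\in I$. The least, the median and the greatest of these $s_i$ are $\Omega(|J|)$ apart. Lagrange interpolation at these three points shows that $q$ has oscillation $O(1)$ on $J$. Hence $\psi_i\ge-O(1)$ on $J$. ∎

**Lemma 3.5** *Let $I,J$ be as in Lemma 3.4. There is a procedure that takes $I$, $J$ and a seed for each $i\in I$, and returns a cube after $M^{O(\rho)}$ queries. If $m_{a+s^*u}(S')=\Omega(1)$ for some $s^*\in J$, then this cube lies in $S'$ with probability $M^{-O(1)}$.*

*Proof* Obtain a list from Lemma 3.3, and choose a uniform member $\bar d$. Guess a slope $\beta'$. With $s_J=\min J$, form the frame $(c+s_J\bar u,|J|\bar u,\beta')$. Use the seeds to sample $\bar\nu=|I|^{-1}\sum_{i\in I}\nu_i$ up to error $\zeta$, and run the scout of this frame from the sample.

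With probability $M^{-O(1)}$, the slope fits and $\bar d$ is as in Lemma 3.4. Consider

$$m'=m_{a+s^*w+s_J\bar u,\ |J|\bar u}.$$

This tube has exactly the direction of the frame, and its offset is at most $5\rho$. Its segment passes through $a+s^*u$.

Let $\pi'$ be the reference measure, and let $S=\{x:\bar\nu(x)\ge\pi'(x)/M\}$. Then $\nu_i(H\setminus S)\le3N/M$ for $i\in I$. Lemma 3.4 with $\tau=s^*$, together with (3.5), gives $m'(S)=\Omega(1)$. By property A, the scout ends in $S'$ with probability at least $Q_{\pi'}(S,S')/M-\zeta=M^{-O(1)}$. ∎

Repeated scouting produces a direction that is suitable on both sides of a gap. The following move uses that direction reversibly.

**Algorithm 3.1** A crossing move from a cube $x$

s0. Draw $\omega$ as in Lemma 3.3.

s1. Choose a uniform nonempty set $I$ of cells and a uniform $i\in I$. Apply $U_i$ to $x$, and treat the result as a seed for $i$.

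s2. Treat the other cells of $I$ in order of distance from $i$. For a cell at distance $k+1$, obtain a candidate seed from Lemma 3.5, with fresh randomness. Supply the cells of $I$ within distance $k$, and let $J$ consist of all cells within distance $k+1$.

s3. Apply Lemma 3.3 to $I$, these cubes and $\omega$. Choose a uniform member $\bar d$ of the returned list.

s4. Guess a slope $\beta'$. From $x$, run the mover of the frame $(c,v+\bar d,\beta')$, with the Metropolis correction to $\pi$. Call the result $x'$.

s5. Repeat s1–s3 from $x'$, with the same $\omega$ and otherwise fresh randomness. Move to $x'$ if the same $\bar d$ results. Otherwise stay at $x$.

**Remark 3.1** Let $\Gamma_\omega(x,\bar d)$ be the probability that s1–s3 return $\bar d$ from $x$, and let $P^{\bar d}$ be the kernel of s4. For $x\ne x'$, the transition probability is

$$E_\omega\sum_{\bar d}\Gamma_\omega(x,\bar d)\,\Gamma_\omega(x',\bar d)\,P^{\bar d}(x,x').$$

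So the move is exactly reversible for $\pi$, whether or not its guesses are correct.

**Lemma 3.6** *If $\sigma$ has property A, then it has property B.*

*Proof* Let $P^0$ run Algorithm 3.1 with probability $1/2$. Otherwise it runs $U_i$ for a uniform cell $i$, with the Metropolis correction to $\pi$. We first prove that

$$P^0_\pi(S,S')\ge M^{-O(\rho)}\quad\text{for every partition }H=S\sqcup S'\text{ with }\lambda(S),\lambda(S')\ge\delta_0. \tag{3.7}$$

Put $\kappa=\delta_0/48$. Call a dense cell $i$ *central* if, for every $0\le k<N$, at least $\kappa(2k+1)$ dense cells have index in $[i-k,i+k]$. The other dense cells are covered by intervals in $(-N,2N)$ that violate this condition. A minimal subcover has overlap at most two. So there are at most $6\kappa N=\delta_0N/8$ such cells.

Let $X$ be the set of cubes $x$ with $U_i(x,G_i)\ge M^{-2}$ for some central $i$. For central $i$, reversibility gives $\pi_i(G_i)(\nu_i(H\setminus X)-\zeta)\le3M^{-2}$. Hence

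$$\nu_i(H\setminus X)\le1/M. \tag{3.8}$$

Start s1 from $x\in X$. With probability $M^{-O(1)}$, it chooses $I$ to be the set of all dense cells and obtains a seed for a central cell. Centrality makes Lemma 3.5 applicable at each step of s2. Indeed, the target is some $G_j$, and a slice in cell $j$ gives it mass at least $\delta_0/8$. There are fewer than $N$ steps. Thus, for favorable $\omega$,

$$\Gamma_\omega(x,\bar d)\ge M^{-O(\rho)}\qquad\text{for all }x\in X,\ \bar d\in\mathcal E_\omega. \tag{3.9}$$

Assign each dense cell to a side of the partition that contains at least half of $\pi_i(G_i)$. If some $\nu_i$ gives the opposite side mass above $1/M$, then $U_i$ has flow at least $\frac12\pi_i(G_i)(1/M-\zeta)$ across the partition. In that case (3.7) follows from (2.3).

Suppose this never happens. By (3.5), a cell assigned to $S'$ has $\lambda_i(S)\le\delta_0/8+o(1)$. The cells that are not dense contribute at most $\delta_0/4$ to $\lambda(S)$. Those that are dense but not central contribute at most $\delta_0/8$. So at least $\delta_0N/3$ central cells are assigned to $S$, and likewise to $S'$.

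Fix a favorable $\omega$, a member $\bar d\in\mathcal E_\omega$ as in Lemma 3.4, and a fitting slope in s4. Let $\pi'$ be the reference measure in s4, and put $X'=\{x\in X:\pi(x)\ge\pi'(x)/M\}$. Since $\pi(X\setminus X')\le3/M$, (2.2) gives $m_{a,\bar u}(X\setminus X')=o(1)$. Apply Lemma 3.4 with $J=[0,1]$ and $\tau=0$, and use (3.5) and (3.8). We obtain

$$m_{a,\bar u}(S\cap X')=\Omega(1),\qquad m_{a,\bar u}(S'\cap X')=\Omega(1).$$

By property A and (2.3), step s4 has flow $M^{-O(1)}$ between these two sets. Remark 3.1 and (3.9) now give (3.7).

Apply Lemma 2.2 to $P^0$ and $\lambda$, with threshold $\delta_0$ and $\zeta=M^{-\rho}$. We get a reversible kernel $U$ and a set $G$ with $\lambda(H\setminus G)\le\delta/5$. For $x\in G$ and $A\subset G$ with $\lambda(A)=\Omega(1/N)$, (2.2) gives

$$U(x,A)\ge\pi(A)/3-\zeta\ge e^{-O(\rho^2)}. \tag{3.10}$$

Every $S$ with $\lambda(S)\ge\delta$ has $\pi(S\cap G)\ge e^{-O(\rho^2)}$. So $U$ is the required mover.

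For the scout, let $I'$ be the set of dense cells with $\lambda_i(G\cap G_i)\ge\delta/4$. Since

$$\frac1N\sum_{i\text{ dense}}\lambda_i(G\cap G_i)\ge\delta-\frac\delta5-\frac{\delta_0}4\ge\frac\delta2,$$

we have $|I'|\ge\delta N/4$. The scout guesses $I'$ and runs $U$ from $x$ once for each $i\in I'$. For $x\in G$, (3.10) shows that it obtains all these seeds with probability $e^{-O(\rho^3)}\ge1/M$. It then applies Lemma 3.5 with $J=[0,1]$. This proves (b).

The cost of each procedure is a product of a bounded number of factors $M^{O(\rho)}$. ∎

We can now treat arbitrary measurable sets.

**Theorem 3.1** *Fix $\delta,\varepsilon>0$, and let $n$ be sufficiently large. Let $K\subset\mathbb B$ be an unknown convex body of width at least $n^{-3}$ in every direction, and let $H\subset K$ be a Borel set. There is a procedure, the same for all such $K$ and $H$, that uses at most $\exp(n^\varepsilon)$ membership queries to $H$ and defines a Markov kernel $P$ on $H$. This kernel is reversible for Lebesgue measure, and*

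$$\int_SP(x,S')\,dx\ge\exp(-n^\varepsilon)\,\mathrm{vol}\,K$$

*for all Borel sets $S,S'\subset H$ of volume at least $\delta\,\mathrm{vol}\,K$.*

*Proof* By Lemma 3.1 and $L$ applications of Lemmas 3.6 and 3.2, resolution $1$ has property A. Take the frame $(0,0,0)$ and the tangent minorant at $0$. The reference measure is within a factor $2$ of the uniform probability measure on $K$. After a Metropolis correction, we have a symmetric kernel on any union of cubes satisfying (2.1). Its Lebesgue flow between sets of volume at least $\frac\delta2\mathrm{vol}\,K$ is at least $M^{-O(1)}\mathrm{vol}\,K$.

For a general $H$, let $H^\circ$ consist of those $x\in H$ for which each of the $2n$ sequences $(x\pm jn^{-6}e_i)_{j\ge1}$ meets $H$. Testing this takes $O(n^7)$ queries. By convexity, $H^\circ+n^{-13/2}\mathbb B\subset K$.

The points that fail one given test meet each line parallel to $e_i$ in length at most $n^{-6}$. The body $K$ has a chord of length $n^{-3}$ in this direction, so its projection along $e_i$ has volume at most $n^4\mathrm{vol}\,K$. Therefore $\mathrm{vol}(H\setminus H^\circ)\le(2/n)\mathrm{vol}\,K$.

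Give each grid cube an independent uniform representative, drawn when first needed. Let $H^*$ be the union of the cubes whose representatives lie in $H^\circ$. It satisfies (2.1). From $x\in H^\circ$, make $x$ the representative of its own cube, run the symmetric kernel on $H^*$, and return the representative of the final cube. From $x\notin H^\circ$, do not move.

The flow between two subsets of $H^\circ$ equals the expected flow between the cubes that they represent. It is therefore symmetric. The volume of the cubes represented in $S\cap H^\circ$ has mean $\mathrm{vol}(S\cap H^\circ)$ and variance at most $n^{-8n}\mathrm{vol}\,K=o((\mathrm{vol}\,K)^2)$. The same holds for $S'$. So both volumes exceed $\frac\delta2\mathrm{vol}\,K$ with probability at least $1/2$.

The cost and the reciprocal of the relative flow are thus at most $\exp(\rho^{92})$. Since $\rho=n^{16/L}$, it suffices to take $L\ge\max\{128,1472/\varepsilon\}$. ∎

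## 4 Applications in random global search

An error in the sampling distribution can double each time the level set is halved. To prevent this accumulation, we run one reversible chain on all the levels found so far.

At stage $j$ we have level sets $D=D_0\supset\dots\supset D_j$ and weights $w_0,\dots,w_j$. For $i\ge1$ we also have affine coordinates for $K_i=\mathrm{clco}\,D_i$. The state space consists of a root $*$ and disjoint copies of the $D_i$, called layers. The measure $\Pi$ gives the root mass one, and equals $w_i$ times Lebesgue measure on layer $i$.

One step of the chain chooses among three moves, each with probability $1/3$:

- In a layer $i\ge1$, apply the kernel of Theorem 3.1 to $D_i$ in its coordinates, with $\delta=r/100$ and exponent $\varepsilon/2$.
- Pass to the same point in layer $i+1$, if it belongs to $D_{i+1}$, with probability $\min\{1,w_{i+1}/w_i\}$. From the root, pass to a uniform point of layer $0$.
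- Pass to the same point in layer $i-1$ with probability $\min\{1,w_{i-1}/w_i\}$. From layer $0$, pass to the root.

An unavailable move leaves the state unchanged. The chain is reversible for $\Pi$.

**Algorithm 4.1** Adaptive search across gaps

s0. Set $j=0$, $D_0=D$, $w_0=1/\mathrm{vol}\,D$ and $T=k^3\exp(2n^{\varepsilon/2})$.

s1. Make $n^3k^2$ independent runs from the root. Before each step, stop the run with probability $1/T$. Let $N_*$ be the number of runs that end at the root, and let $\mathcal S$ be the collection of endpoints in layer $j$.

s2. If $j=2k$, return a point of $\mathcal S$. Otherwise let $c_{j+1}$ be the median of $f$ on $\mathcal S$. Put $D_{j+1}=H_{c_{j+1}}$ and $w_{j+1}=w_jN_*/|\mathcal S|$.

s3. Put the origin at a point of $\mathcal S$. By John's theorem, choose coordinates in which $\mathbb B\subset\mathrm{conv}\,\mathcal S-\mathrm{conv}\,\mathcal S\subset\sqrt n\,\mathbb B$. Scale them by $r/(4n^{3/2})$, and use them for $K_{j+1}$. Increase $j$ by one and go to s1.

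**Theorem 4.1** *For every $r\in(0,1]$ and $\varepsilon>0$ there is $n_0$ such that the following holds for $n\ge n_0$ and all integers $k\ge1$. Let $f$ be a Borel function without plateaus on a known convex body $D\subset\mathbb R^n$, satisfying (1.3). With probability at least $0.9$, Algorithm 4.1 returns a point satisfying (1.2) within $k^6\exp(n^\varepsilon)$ evaluations.*

*Proof* We show by induction that, with high probability, for $1\le i\le j$,

$$\frac13\le\frac{\mathrm{vol}\,D_i}{\mathrm{vol}\,D_{i-1}}\le\frac23,\qquad\frac16\le w_i\,\mathrm{vol}\,D_i\le2, \tag{4.1}$$

and that $K_i$ satisfies the hypotheses of Theorem 3.1 in its coordinates. Assume this at stage $j\le2k$.

Let $P$ be the kernel of the chain, let $\tau$ be the hitting time of the root, and put $\phi(x)=E_x(1-1/T)^\tau\le1$. By reversibility, the endpoint of a run has law proportional to $\phi\Pi$. We have $\phi(*)=1$, and $(\mathrm{Id}-P)\phi=-\phi/(T-1)$ away from the root. Hence

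$$\frac12\iint(\phi(x)-\phi(x'))^2\,\Pi(dx)P(x,dx')=\frac{\int\phi(1-\phi)\,d\Pi}{T-1}=O(k/T). \tag{4.2}$$

Put $\theta=1/(100(j+1))$. The right side of (4.2) is $o(\theta^2\exp(-n^{\varepsilon/2}))$.

We claim that $\phi\ge1-(i+1)\theta$ on at least 99 percent of layer $i$, for each $i\le j$. For $i=0$, a failure would contribute $\Omega(\theta^2)$ to (4.2), through the moves to the root.

Assume the claim for $i<j$. The exceptional set covers at most 3 percent of $D_{i+1}$. The moves between the two layers then force $\phi\ge1-(i+\frac32)\theta$ on half of layer $i+1$. Suppose that $\phi<1-(i+2)\theta$ on one percent of that layer. By (1.3), both sets have volume at least $(r/100)\mathrm{vol}\,K_{i+1}$. Theorem 3.1 then gives a contribution $\Omega(\theta^2\exp(-n^{\varepsilon/2}))$ to (4.2), which is a contradiction. This proves the claim.

Thus $\phi$ has average at least $0.98$ on layer $j$. Given their number, the points of $\mathcal S$ are independent, with density at most $1/(0.98\,\mathrm{vol}\,D_j)$. Their law is within $0.02$ of uniform in total variation. Both $N_*$ and $|\mathcal S|$ have expectation $\Omega(n^3k)$, and

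$$0.98\,w_j\mathrm{vol}\,D_j\le E|\mathcal S|/EN_*\le w_j\mathrm{vol}\,D_j.$$

Since $f$ has no plateaus, Chernoff bounds give (4.1) for $i=j+1$, except with probability $e^{-\Omega(n^3k)}$.

It remains to check the coordinates. If $K_j$ has width $W$ in some direction, then its orthogonal sections have volume at most $n\,\mathrm{vol}\,K_j/W$. So a slab of width $rW/(4n)$ in that direction has sampling probability at most $1/2$. Slabs have VC dimension $O(n)$. By the ε-net theorem [12], no such slab contains $\mathcal S$, except with probability $e^{-\Omega(n^3k)}$.

Before the scaling in s3, all widths of $K_j$ therefore lie in $[1,4n^{3/2}/r]$. Since $\mathrm{vol}\,K_{j+1}\ge(r/3)\mathrm{vol}\,K_j$, the bound on sections shows that all widths of $K_{j+1}$ are at least $r/(3n)$. After scaling, $K_{j+1}\subset\mathbb B$, and its widths are at least $r^2/(12n^{5/2})\ge n^{-3}$. This completes the induction.

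The returned point $x$ lies in $D_{2k}$. Hence

$$\mathrm{vol}\,H_{f(x)}\le(2/3)^{2k}\,\mathrm{vol}\,D\le2^{-k}\,\mathrm{vol}\,D.$$

The expected cost is $O(n^3k^6\exp(3n^{\varepsilon/2}))$. Markov's inequality finishes the proof. ∎

**Remark 4.1** The algorithm only compares values of $f$. If $f$ is also Lipschitz, then the choice $k=\lceil n\log_2(1/\eta)\rceil$, with $0<\eta<1$, gives $f(x)-c^*\le\eta\,\mathrm{Lip}(f)\,\mathrm{diam}(D)$. The cost is then polynomial in $\log(1/\eta)$.

The following test functions show that the cost must grow quickly as $r$ decreases.

**Theorem 4.2** *Let $1\le m\le n$ and $D=[-5,5]^n$. Suppose that a method attains (1.2) for $k=4n$, with probability $0.9$, on every $10$-Lipschitz function without plateaus that has global robust constant $1/(1+3m)$. Then it needs at least $0.9\binom nm-1$ evaluations in the worst case.*

*Proof* Let $h(t)=2t-1$ for $t\le1$, and $h(t)=10t-9$ for $t\ge1$. For a set $S$ of $m$ coordinates, put $v_S=3\cdot1_S$ and

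$$f_S(x)=\min\{\|x\|_\infty,\ h(\|x-v_S\|_\infty)\}.$$

This function is $10$-Lipschitz and has no plateaus. A nonconvex level set is a union of two cubes centered at $0$ and $v_S$, the larger of which has half-side $s\ge1/2$. Its hull lies in $[-s,s]^n+[0,v_S]$, which has volume $(2s)^n(1+3m/(2s))$. So (1.3) holds with $r=1/(1+3m)$.

Outside the cube $\|x-v_S\|_\infty<1.4$, we have $f_S=\|\cdot\|_\infty$. These cubes are pairwise disjoint. Since $\mathrm{vol}\,H_0=10^{-n}\mathrm{vol}\,D$, any point satisfying (1.2) lies in the cube of $S$. For a uniform $S$, the probability that one of $N$ evaluations or the output meets this cube is at most $(N+1)/\binom nm$. ∎

In particular, $r=n^{-\alpha}$ with $0<\alpha<1$ forces $\exp(\Omega(n^\alpha))$ evaluations.

## 5 Conclusions

For functions without plateaus on a known convex body, any fixed positive robust constant allows global search with $k^6\exp(n^{o(1)})$ evaluations. No hypothesis on the sampling densities is needed. The reason is geometric: the level sets lie densely in convex bodies, and samples on one side of a gap reveal enough to cross it.

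The result concerns evaluations in high dimension, and it is not a practical method. The constants deteriorate rapidly with the number $L$ of resolutions, and the selection of lists is exhaustive.

Two questions remain. The first is whether the arithmetic cost can be brought down to the same order. The second is whether polynomially many evaluations suffice for each fixed $r$. By Theorem 4.2, the degree of such a polynomial would have to be $\Omega(1/r)$.
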